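\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{exe}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\Dt}{\mathcal{D}_t}
\newcommand{\trep}{t_{\text{\upshape rep}}}

\begin{document}

\title{\sc The Limiting Data Loss Probability of Erasure Coded Storage Systems: A Last-Loss Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vaishampayan and Campello found the limiting data loss probability of an $(n,k)$ MDS coded storage system in which failures form a renewal process, strike uniformly chosen disks, and restart any repair in progress. The repair distribution enters their formula only through $G$, the probability that a repair outlasts the wait for the next failure. Their derivation conditions on the number of failures and on the pattern of interrupted repairs, and then analyzes the conditioned process.

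Here we give a short, self-contained proof that needs neither step. A union bound gives one inequality, and singling out the last data loss before time $t$ gives the other. The proof covers the joint limit $G\to0$, $t\to\infty$, $tG^{n-k}\to0$, for any fixed failure distribution with finite mean and arbitrary independent, identically distributed repair durations.

For Poisson failures and constant repair duration, a similar argument gives their limiting formula conditioned on the number of failures of each disk.
\end{abstract}

\section{Introduction}
\label{sec:intro}
An $(n,k)$ maximum distance separable (MDS) code spreads data over $n$ disks so that any $k$ of them suffice to recover it. Data is therefore lost only when $n-k+1$ disks fail in quick succession. Vaishampayan and Campello~\cite{VC} studied the event $\Dt$ that this happens before time $t$, under the worst case rule that each failure restarts the repairs under way. Their main result~\cite[Eq.~(16)]{VC} is
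\begin{equation}
P(\Dt)\sim\frac{(n-1)!}{(k-1)!}\left(\frac Gn\right)^{n-k}\frac{t}{E(Y)}
\label{eq:intro}
\end{equation}
as $G\to0$, $t\to\infty$ and $tG^{n-k}\to0$. Here $Y$ is the time between successive failures in the system, $Z$ is a repair duration, and $G=P(Y<Z)$.

The derivation in~\cite{VC} is the only one we know for this model. It expands $P(\Dt)$ over the number of failures and the runs of interrupted repairs, and retains the patterns with one shortest run. The remaining sum is evaluated by a Wald-type calculation for a process conditioned on an infinite pattern, with a second moment assumption to control the residual time. The limits $G\to0$ and $t\to\infty$ are taken in turn, and no bound uniform in $t$ is given for the discarded terms.

The principle that the shortest route to failure dominates is well established. It underlies~\cite{VC} and the direct path approximation of Venkatesan and Iliadis~\cite{VI}. Rare events in regenerative processes are treated in~\cite{Sol},~\cite{VK}, and redundant systems with fast repair in~\cite{Kov}. Runs of short interarrival times, without disk labels, are the subject of run-based $\delta$-shock models~\cite{Ery},~\cite{FLF}. Our tools are also classical. Decomposing by a last occurrence is familiar from random walks~\cite{DE}, the stochastic comparison in Sec.~\ref{sec:lower} is a case of Chebyshev's association inequality, and the elementary renewal theorem is obtained by the usual truncation argument~\cite[Ch.~3]{Gal}. Each is proved where it is used.

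This work makes two contributions.
\begin{enumerate}
\item We prove \eqref{eq:intro} in the joint limit, for any fixed distribution of $Y$ with finite mean. The idea is that a data loss is very likely to be the last one in the time window, and that there can be only one last loss. This shows that the union bound is asymptotically exact. No run patterns are enumerated, we never condition on the number of failures, and no second moment is needed.
\item For Poisson failures and constant repair duration, we prove the conditional limit~\cite[Eq.~(28)]{VC} and its average~\cite[Thm.~3]{VC} in a similar way, without volume polynomials or the enumeration of tight clusters.
\end{enumerate}
The limiting formulas are due to~\cite{VC}. What we add are the proofs and the explicit error bounds that come with them. The exact volume expansion and the set avoidance bound of~\cite{VC} are separate results, which we neither use nor rederive.

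Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:general} contains the entire proof of \eqref{eq:intro}. Constant repair duration is treated in Sec.~\ref{sec:constant}, and Sec.~\ref{sec:summary} concludes.

\section{Assumptions, Notation and an Example}
\label{sec:model}
We use the model of~\cite[Sec.~III]{VC}. Fix $1\le k<n$ and put $r=n-k$. Failure $i$ occurs at time $X_i=Y_1+\cdots+Y_i$, strikes disk $L_i$, and starts a repair of duration $Z_{i+1}$. Set $X_0=0$. The $Y_i$ are distributed as $Y>0$, the $Z_i$ are distributed as $Z\ge0$, the $L_i$ are uniform on $\{1,\ldots,n\}$, and all these variables are independent. We assume $G=P(Y<Z)>0$. Densities are not required.

\begin{definition}{\bf Linked Failure}:
Failure $i\ge2$ is linked if $Y_i<Z_i$, that is, if it interrupts the preceding repair.
\end{definition}

\begin{definition}{\bf Fatal Block}:
A block $[a,b]$ of consecutive failures is fatal if failures $a+1,\ldots,b$ are all linked and $L_a,\ldots,L_b$ take at least $r+1$ distinct values.
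\end{definition}

The data loss event $\Dt$ is that some fatal block $[a,b]$ has $X_b<t$.

\begin{exe}
For a $(4,2)$ code, suppose that the first seven labels are $1,2,2,3,4,1,3$ and that the linked failures among these are $2,3,4,6,7$. The fatal blocks in this stretch are $[1,4]$ and $[5,7]$. Only the second has the least possible size, $r+1=3$.
\end{exe}

\section{Proof for General Failure and Repair Time Distributions}
\label{sec:general}
Write $p=P(\Dt)$, and let
\[
H=\sum_{i\ge1}P(X_i<t)
\]
be the mean number of failures before time $t$. Let $A_i$ be the event that $[i,i+r]$ is fatal. It requires $r$ links and $r+1$ distinct labels, so its probability is
\[
q=cG^r,\quad\text{where}\quad
c=\prod_{j=1}^{r}\frac{n-j}{n}=\frac{(n-1)!}{(k-1)!\,n^r}.
\]

\subsection{An Upper Bound}
If a fatal block starts at $i$, then either $A_i$ occurs or failures $i+1,\ldots,i+r+1$ are all linked. Both events are independent of $X_i$. Since $\Dt$ requires a fatal block to start before time $t$, the union bound gives
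\begin{equation}
p\le(q+G^{r+1})H.
\label{eq:upper}
\end{equation}

\subsection{A Lower Bound}
\label{sec:lower}
For $b>r$, let $C_b=A_{b-r}\cap\{X_b<t\}$. Let $Q_b$ be the event that failure $b+1$ is not linked and that no fatal block $[a',b']$ with $a'>b$ has $X_{b'}-X_b<t$. The failures after $b$, timed from $X_b$, form an independent copy of the whole process. Hence $Q_b$ is independent of $C_b$, and $P(Q_b)\ge1-G-p$.

On $C_b\cap Q_b$, no fatal block contains both $b$ and $b+1$, and none that starts after $b$ ends before time $t$. So $b$ is the \emph{last} failure before time $t$ at which a fatal block ends. The events $C_b\cap Q_b$ are therefore disjoint subsets of $\Dt$, and
\begin{equation}
p\ge(1-G-p)^+\sum_{b>r}P(C_b),
\label{eq:last}
\end{equation}
where $x^+=\max(x,0)$.

To bound $P(C_b)$, we check that links can only make failures come earlier. If $0<P(Y\le y)<1$, the independence of $Y$ and $Z$ gives
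\[
P(Y<Z\mid Y\le y)\ge P(Z>y)\ge P(Y<Z\mid Y>y).
\]
Since $G$ is a weighted average of the outer terms, the first is at least $G$. By Bayes' rule,
\[
P(Y\le y\mid Y<Z)\ge P(Y\le y),
\]
and this holds trivially for all other $y$. Conditioning on $A_{b-r}$ thus keeps $Y_1,\ldots,Y_b$ independent, makes the last $r$ stochastically smaller, and leaves the others unchanged. It follows that $P(C_b)\ge qP(X_b<t)$. Substituting in \eqref{eq:last},
\begin{equation}
p\ge(1-G-p)^+\,q\,(H-r).
\label{eq:lower}
\end{equation}

\subsection{Limiting Behavior}
\begin{thm}
\label{thm:main}
Fix $1\le k<n$ and the distribution of $Y$, with $E(Y)<\infty$. Let $t$ and the distribution of $Z$ vary in any way such that $G\to0$, $t\to\infty$ and $tG^{n-k}\to0$. Then
\begin{equation}
\boxed{\frac{P(\Dt)/t}{(G/n)^{n-k}}\longrightarrow\frac{(n-1)!}{(k-1)!}\,\frac1{E(Y)}.}
\label{eq:main}
\end{equation}
\end{thm}
\begin{proof}
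We first recall why $H/t\to1/E(Y)$. For $0<u\le\infty$, let $S_u$ be the sum of $\min(Y_i,u)$ over all $i\ge1$ with $X_{i-1}<t$. Since $Y_i$ is independent of $X_{i-1}$, we have $E(S_u)=(H+1)E(\min(Y,u))$. Also $S_\infty\ge t$, while $S_u\le t+u$ because the terms before the last add up to less than $t$. Thus, for finite $u$,
\begin{equation}
\frac t{E(Y)}\le H+1\le\frac{t+u}{E(\min(Y,u))}.
\label{eq:renewal}
\end{equation}
Taking $u=\sqrt t$ gives $H/t\to1/E(Y)$.

Now \eqref{eq:upper} shows that $p\le2(tG^r)(H/t)\to0$. Dividing \eqref{eq:upper} and \eqref{eq:lower} by $qt$,
\[
(1-G-p)^+\,\frac{H-r}{t}\le\frac p{qt}\le\Bigl(1+\frac Gc\Bigr)\frac Ht.
\]
Both sides tend to $1/E(Y)$, which is \eqref{eq:main}.
\end{proof}

The following remarks are not needed for the theorem.

\begin{rmk}
The runs in~\cite[Eqs.~(4)--(6)]{VC} are indexed so that they can include the first failure at or after time $t$. Counting blocks that end at this failure enlarges $\Dt$. Such blocks still start before time $t$, so the enlarged event has probability between $p$ and the right side of \eqref{eq:upper}. Thm.~\ref{thm:main} therefore holds under either convention.
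\end{rmk}

\begin{rmk}
For all distributions of $Y$ and $Z$ allowed in Sec.~\ref{sec:model}, and every $t$ with $H>0$, \eqref{eq:upper} and \eqref{eq:lower} give
\begin{equation}
\left|\frac{P(\Dt)}{cG^rH}-1\right|\le\frac Gc+\frac rH+2G^rH.
\label{eq:uniform}
\end{equation}
So the distribution of $Y$ may vary as well. Formula \eqref{eq:intro} holds whenever $G\to0$, $t/E(Y)\to\infty$, $G^rt/E(Y)\to0$, and the variables $Y/E(Y)$ are uniformly integrable. Indeed, $u=\sqrt{tE(Y)}$ in \eqref{eq:renewal} then gives $H\sim t/E(Y)$.
\end{rmk}

\section{Proof for Constant Repair Duration, Conditioned on the Number of Failures}
\label{sec:constant}
Suppose now that the disks fail according to independent Poisson processes of rate $\lambda$, and that every repair takes time $\trep>0$. Let $P_{\bm m}$ denote probability conditioned on disk $i$ failing $m_i$ times in $[0,t)$, for each $i$. Under $P_{\bm m}$, the $s=m_1+\cdots+m_n$ failure instants may be taken independent and uniform on $[0,t)$. Put $\tau=\trep/t$. The number of sets of $r+1$ failures on distinct disks is
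\[
e(\bm m)=\sum_{i_1<\cdots<i_{r+1}}m_{i_1}\cdots m_{i_{r+1}}.
\]
This is the sum over distinct indices in~\cite[Eq.~(28)]{VC}, with each index set counted once.

\begin{thm}
\label{thm:conditional}
For Poisson failures and constant repair duration, and for every $\bm m$ and $\tau>0$,
\begin{align}
P_{\bm m}(\Dt)&\le(r+1)!\,e(\bm m)\,\tau^r+s^{r+2}\tau^{r+1},\label{eq:cupper}\\
P_{\bm m}(\Dt)&\ge(r+1)!\,e(\bm m)\,\tau^r(1-s^2\tau).\label{eq:clower}
\end{align}
In particular, for fixed $\bm m$,
\begin{equation}
\boxed{\lim_{\tau\to0}\frac{P_{\bm m}(\Dt)}{\tau^{n-k}}=(n-k+1)!\,e(\bm m).}
\end{equation}
\end{thm}
\begin{proof}
Rescale time so that $t=1$. Assume $s>r$, since otherwise $P_{\bm m}(\Dt)=e(\bm m)=0$. Call a set of failures a \emph{chain} if its instants, when sorted, have all successive gaps less than $\tau$. The probability $\pi_j$ that a given set of $j+1$ failures is a chain satisfies
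\[
(j+1)!\,\tau^j(1-j\tau)\le\pi_j\le(j+1)!\,\tau^j.
\]
To see this, choose the order and then the $j$ gaps in $[0,\tau)$. The possible values of the earliest instant then form a set of length between $1-j\tau$ and $1$.

A fatal block either is a chain of $r+1$ failures on distinct disks or contains a chain of $r+2$ failures. Hence $P_{\bm m}(\Dt)\le e(\bm m)\pi_r+\binom s{r+2}\pi_{r+1}$, which gives \eqref{eq:cupper}.

For \eqref{eq:clower}, we may assume $s^2\tau<1$. Given a set $I$ of $r+1$ failures on distinct disks, let $F_I$ be the event that $I$ is a chain and that any two failures not both in $I$ are at least $\tau$ apart. Conditioned on the instants in $I$, each such pair is too close with probability at most $2\tau$. Therefore
\[
P_{\bm m}(F_I)\ge\pi_r\bigl(1-s(s-1)\tau\bigr)\ge(r+1)!\,\tau^r(1-s^2\tau).
\]
On $F_I$, no other failure lies between members of $I$, so $I$ is a fatal block. Moreover, $I$ consists of exactly those failures that are less than $\tau$ from another failure. The $e(\bm m)$ events $F_I$ are thus disjoint subsets of $\Dt$, and \eqref{eq:clower} follows.
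\end{proof}

\begin{cor}
For Poisson failures and constant repair duration, with $\lambda$ and $t$ fixed and $\trep\to0$,
\[
P(\Dt)=\frac{n!}{(k-1)!}\,\lambda^{n-k+1}\,t\,\trep^{n-k}+O\bigl(\trep^{n-k+1}\bigr).
\]
\end{cor}
\begin{proof}
Average \eqref{eq:cupper} and \eqref{eq:clower} over independent Poisson counts $m_i$ of mean $\lambda t$. The mean of $e(\bm m)$ is $\binom n{r+1}(\lambda t)^{r+1}$. The coefficients of $\tau^{r+1}$ are polynomials in the counts, so their means are finite.
\end{proof}

\section{Summary, Conclusions and Future Work}
\label{sec:summary}
In the renewal model of~\cite{VC}, each failure starts a shortest fatal block with probability $cG^{n-k}$, and on average about $t/E(Y)$ failures occur before time $t$. Passing to the last loss shows that the product of these two quantities is asymptotic to the data loss probability in the regime of Thm.~\ref{thm:main}.

The argument relies on the system starting afresh after each failure. If the disks instead age separately with non-exponential lifetimes, their combined failures need not form a renewal process. We have not treated that model, and an analogue of \eqref{eq:uniform} for it would be useful.

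\end{document}
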